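# The Seven Costs of Adapting to a Brownian Environment: a Classification of Finite Linear Decision Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Brownian restless bandit problem of Slivkins and Upfal, expected rewards drift as reflected Brownian motions with volatility $\sigma$. An algorithm is judged by its long-run loss per round against the currently best arm. Slivkins and Upfal asked how this *steady-state regret* depends on the rate of change. They bounded it for two kinds of feedback, leaving a polynomial gap for one and a logarithmic gap for the other.

We answer the question for all finite linear decision problems. A hidden state follows a reflected Brownian motion in a convex body. Each of finitely many actions has a reward that is affine in the state. Each action returns some linear measurements of the state, either exactly or with regular sub-Gaussian noise. We give a formula for the optimal steady-state regret that is tight up to a constant factor. The factor depends on the geometry of the problem, including the number of actions, but not on the volatility or the noise levels.

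For a fixed problem with fixed noise levels, as $\sigma\to0$, the regret has one of exactly seven orders:
$$0,\qquad \sigma^2,\qquad \sigma^2\log^2\tfrac1\sigma,\qquad \sigma^{4/3},\qquad \sigma,\qquad \sigma^{4/5},\qquad 1 .$$
A linear-algebraic test identifies the order. The state-informed bandit lies in the third class and the state-oblivious Bernoulli bandit in the fifth. This closes both gaps for every fixed number of arms.

## 1 Introduction

A decision maker in a static environment pays for information once. In a changing environment information expires, and the payment recurs forever. The general model for this situation, the restless bandit (Whittle, 1988), is computationally intractable (Papadimitriou and Tsitsiklis, 1999).

Slivkins and Upfal (2008) proposed to study the case of gradual random change. They let each of $k$ expected rewards follow a reflected Brownian motion with volatility $\sigma$. In their *state-informed* version, playing an arm reveals its expected reward. For $k$ not too large, they showed that the optimal regret per round is between $\Omega(k\sigma^2)$ and $O(k\sigma^2\log^2\frac1\sigma)$. In their *state-oblivious* version only a noisy reward is seen, and their upper bound is $\tilde O(k\sigma)$. The gap between $\sigma^2$ and $\sigma$ was their main open question.

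Applications offer many other kinds of feedback. A router sees the total delay of a path, and paths share links. A seller who posts one price learns something about the demand at other prices. A plant can rely on a noisy gauge, or halt production for an exact inspection. One would like to read the cost of adaptation off the description of any such problem.

For regret against the best *fixed* action, the theory of partial monitoring does this. Every finite game has minimax regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$, up to logarithms (Bartók et al., 2014; Lattimore and Szepesvári, 2019). Kirschner et al. (2023) extend this classification to linear measurements. We borrow cells, neighbors, and the distinction between local and global observability from that literature. Its classification does not address steady-state regret, and it does not separate exact measurements from noisy ones.

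The closest work on changing environments treats bandit feedback. Slivkins (2014) recovers the $\tilde O(k\sigma)$ bound from a contextual bandit algorithm. Chen et al. (2023) study autoregressive rewards. In the Gaussian autoregressive model of Bogunovic et al. (2016), Mandl and Kekkonen (2026) prove a lower bound for two noisy arms that has order $\sigma$ in our notation. They do so by granting the algorithm full feedback, so their argument does not capture costs that come from exploration. Worst-case results (Besbes et al., 2014; Suk, 2024) allow far more general drift. For paths as rough as Brownian motion they give only about $\sigma^{1/2}$ per round.

We determine the cost of adaptation for every finite problem with affine rewards and linear measurements, uniformly over the noise levels. To our knowledge this is the first classification of steady-state regret.

### 1.1 The dynamic decision problem

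Let $K\subset\mathbb R^d$ be compact and convex, with nonempty interior. The *state* $X(t)$ is a Brownian motion with covariance $\sigma^2I$ per unit time, normally reflected at the boundary of $K$ (Tanaka, 1979). We take $0<\sigma\le\frac12$. The initial state is uniform on $K$, which is the stationary distribution. The algorithm does not influence the state.

There are $k$ actions. Action $a$ has expected reward $\mu_a(X(t))$, where $\mu_a$ is affine. Its *gap* is $\Delta_a(x)=\max_b\mu_b(x)-\mu_a(x)$.

Feedback comes from finitely many *sensors*. Sensor $i$ has an *owner* $a(i)\in[k]$, a matrix $M_i$, and a *noise level* $\nu_i\ge0$. When an action is played in round $t$, each sensor $i$ that it owns returns a *reading*. Given the states, the readings are independent samples from distributions $\mathcal D_i(X(t))$ with mean $M_iX(t)$. (Affine means reduce to this case by subtracting a constant.) The reward is observed only if a sensor reports it.

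If $\nu_i=0$, the sensor is *exact*: the reading equals its mean. If $\nu_i>0$, the sensor is *noisy*, and we assume the following.

- **(N1)** Each coordinate $\xi$ of the reading minus its mean satisfies $\mathbb E e^{\lambda\xi}\le e^{\lambda^2\nu_i^2/2}$ for all real $\lambda$.
- **(N2)** For each closed ball $B$ in the interior of $K$ there is a constant $\kappa_B$ such that $\mathrm{KL}(\mathcal D_i(x)\,\|\,\mathcal D_i(y))\le\kappa_B|M_i(x-y)|^2/\nu_i^2$ for all $x,y\in B$.

Gaussian noise with covariance $\nu_i^2I$ satisfies both conditions. So do Bernoulli and categorical readings with affine probabilities, with $\nu_i=1$.

**Definition 1.1** (Slivkins and Upfal, 2008). The *steady-state regret* of an algorithm that plays actions $a_1,a_2,\dots$ is
$$\limsup_{T\to\infty}\ \sup_{s}\ \frac1T\sum_{t=s+1}^{s+T}\mathbb E\,\Delta_{a_t}(X(t)).$$
We write $R^*$ for its infimum over all randomized algorithms that know the problem, including $\sigma$ and the $\nu_i$.

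The original bandit problem has $K=[0,1]^k$ and $\mu_a(x)=x_a$, and each arm owns one sensor that reports $x_a$. The sensors are exact in the state-informed version and noisy in the state-oblivious one.

Unless stated otherwise, constants and the notation $O,\Omega,\Theta$ depend only on $K$, the functions $\mu_a$, the owners, the matrices $M_i$ and the numbers $\kappa_B$. They do not depend on $\sigma$ or on the noise levels.

### 1.2 Results: a formula for the regret

**Definition 1.2.** A *cell* is a set $\{x\in K:\Delta_a(x)=0\}$ with nonempty interior. For $D\subset K$, let $A(D)$ be the set of actions that are optimal at every point of $D$. The actions in $A(C)$, for a cell $C$, share a reward function $\mu_C$ and a gap $\Delta_C$.

Two cells $C,C'$ are *neighbors* if $F=C\cap C'$ has dimension $d-1$. We call $F$ a *facet* of $C$ and of $C'$, and write $u_F$ for the gradient of $\mu_C-\mu_{C'}$. A set of sensors *determines* $F$ if $u_F$ lies in the span of the rows of their matrices.

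If there is only one cell then $R^*=0$. Otherwise the regret is governed by two numbers.

**Definition 1.3.** Sensor $i$ is *local* at a facet $F$ if $a(i)\in A(F)$, and *remote* otherwise. Its *resolution* at $F$ is
$$\rho_i(F)=\begin{cases}\max\{\sigma,\ (\sigma\nu_i)^{1/2}\}&\text{if it is local},\\ \max\{\sigma^{2/3},\ (\sigma\nu_i)^{2/5}\}&\text{if it is remote}.\end{cases}\tag{1.1}$$

- Let $\varepsilon$ be the least $r$ such that every facet $F$ is determined by the sensors with $\rho_i(F)\le r$.
- Let $\phi$ be the least $r$ such that, for every cell $C$, every facet $F$ of $C$ is determined by the sensors with $a(i)\in A(C)$ and $\rho_i(F)\le r$.

In either case the value is $1$ if no $r\le1$ works. Thus $\sigma\le\varepsilon\le\phi\le1$.

**Theorem 1.4.** *Consider a dynamic decision problem, as defined in Section 1.1, with at least two cells. For all $\sigma\in(0,\frac12]$ and all noise levels,*
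$$R^*=\Theta\!\left(\varepsilon^2+\sigma^2\log^2\frac\phi\sigma\right).$$

Here is the intuition. Suppose the state is at distance about $r$ from a facet. It remains so for about $r^2/\sigma^2$ rounds, so guessing the side of the facet costs about $r^3/\sigma^2$. Measuring the side takes about $1+\nu_i^2/r^2$ readings. Each reading costs about $r$ if the sensor is local, and a constant if it is remote. The resolution (1.1) is the distance at which measuring becomes cheaper than guessing. The state spends a fraction $\varepsilon$ of its time within distance $\varepsilon$ of a facet, which gives the first term.

The second term is the cost of checking that the current action has not been overtaken. Beyond distance $\phi$, the sensors of the current cell do this for free. Each of the roughly $\log(\phi/\sigma)$ smaller dyadic distances needs paid checks. The checks must also be more frequent, by another logarithmic factor, than typical Brownian fluctuations suggest. Otherwise rare fast crossings are too expensive.

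### 1.3 Results: the seven classes

For a set $A$ of actions, let $E(A)$ be the span of the rows of the exact sensors that they own. Define $N(A)$ in the same way for the noisy sensors.

**Theorem 1.5.** *Fix a dynamic decision problem and its noise levels, and let $\sigma\to0$. The order of $R^*$ is given by the first row below that applies. Constants may now depend on the noise levels. All seven cases occur.*

| Condition | $R^*$ |
|---|---|
| There is only one cell | $0$ |
| $u_F\in E(A(C))\cap E(A(C'))$ for every facet $F=C\cap C'$ | $\Theta(\sigma^2)$ |
| $u_F\in E(A(F))$ for every facet $F$ | $\Theta(\sigma^2\log^2\frac1\sigma)$ |
| $u_F\in E([k])$ for every facet $F$ | $\Theta(\sigma^{4/3})$ |
| $u_F\in E([k])+N(A(F))$ for every facet $F$ | $\Theta(\sigma)$ |
| $u_F\in E([k])+N([k])$ for every facet $F$ | $\Theta(\sigma^{4/5})$ |
| None of the above | $\Theta(1)$ |

Since Theorem 1.4 is uniform in the noise, it also interpolates between the two versions of the bandit problem.

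**Corollary 1.6.** *Fix $k\ge2$. The Brownian bandit problem with $k$ arms and Gaussian noise of standard deviation $\nu\ge0$ has*
$$R^*=\Theta\!\left(\min\{1,\sigma\nu\}+\sigma^2\log^2\tfrac1\sigma\right),$$
*with constants depending only on $k$. With Bernoulli rewards, $R^*=\Theta(\sigma)$.*

Thus, for fixed $k$, the answer to the open question is $\sigma$, with no logarithmic factor. Both logarithms in the state-informed bound of Slivkins and Upfal are necessary.

### 1.4 Extensions and open questions

The upper bound holds for any state process with bounded densities and sub-Gaussian increments. Both bounds survive the addition of a smooth gradient drift, such as mean reversion.

We do not determine how the constants depend on $k$ and $d$. We also leave open the classification for infinitely many actions and for nonlinear measurements.

### 1.5 Organization of the paper

Section 2 proves the upper bound of Theorem 1.4, and Section 3 proves the lower bound. Section 4 derives the classification and its applications. Section 5 treats other state processes. Two elementary lemmas are proved in Appendix A.

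## 2 The algorithm

We use the following facts. A set of cells is *connected* if it induces a connected subgraph of the neighbor graph.

**Lemma 2.1.** *The cells cover $K$, and the following hold.*

*(a) Let $F=C\cap C'$ be a facet. Each $a\in A(F)$ satisfies $\mu_a=(1-\lambda_a)\mu_C+\lambda_a\mu_{C'}$ for some $\lambda_a\in[0,1]$. There is a closed ball $B\subset(C\cup C')\cap\operatorname{int}K$, centered on $F$, on which all actions outside $A(F)$ have gaps bounded away from zero.*

*(b) There is $\gamma\in(0,1)$ such that for each cell $C$ and each $x\in K\setminus C$, some neighbor $C'$ of $C$ satisfies $\mu_{C'}(x)-\mu_C(x)\ge\gamma\Delta_C(x)$.*

*(c) For each $x\in K$ and $y\ge0$, the set of cells with $\Delta_C(x)\le y$ is connected.*

*(d) Let $K_2(y)$ be the set of states at which two distinct cells have rewards within $y$ of each other. Let $K_3(y)$ be the set of states at which three distinct cells have gaps at most $y$. These sets have volumes $O(y)$ and $O(y^2)$, respectively.*

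Let $\mathcal F_s$ be generated by the state path, the actions and the readings up to time $s$.

**Lemma 2.2.** *For all $s\ge0$ and $T,z>0$,*
$$\Pr\Big[\max_{0\le t\le T}|X(s+t)-X(s)|>z\sigma\sqrt T\ \Big|\ \mathcal F_s\Big]\le2^{d/2}e^{-z^2/4}.$$

Gaps are bounded, so the upper bound is trivial if $\varepsilon=1$. Assume that $\varepsilon<1$. For each facet $F=C\cap C'$ fix a representation
$$\mu_C(x)-\mu_{C'}(x)=b_F+\sum_i\langle z_{F,i},M_ix\rangle\tag{2.1}$$
that uses only sensors with $\rho_i(F)\le\varepsilon$. There are finitely many sets of sensors, so we can take $|z_{F,i}|=O(1)$. To *estimate* $F$ is to replace each $M_ix$ in (2.1) by an average of readings.

For each *level* $j\ge0$ define
$$r_j=2^j\varepsilon,\qquad\eta_j=c_{\rm tol}\,r_j\sqrt{j+1},\qquad n_j=\Big\lceil\frac{\varepsilon^4}{\sigma^2r_j^2}\Big\rceil,\qquad\bar n_j=\Big\lceil\frac{\varepsilon^5}{\sigma^2r_j^2}\Big\rceil\le n_j,$$
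where the constant $c_{\rm tol}$ is chosen in Section 2.1. By (1.1), each local sensor in (2.1) has $\nu_i^2/n_j\le r_j^2$, and each remote one has $\nu_i^2/\bar n_j\le r_j^2$. Remote sensors appear in (2.1) only if $\varepsilon\ge\sigma^{2/3}$.

The algorithm runs successive elimination (Even-Dar et al., 2006) on nested blocks of time. A cell that trails by $r$ is set aside for roughly $r^2/\sigma^2$ rounds. This is the principle behind the suspicious arms of Slivkins and Upfal (2008); see also Krishnamurthy and Gopalan (2021). The confidence level depends on the scale, in the spirit of Audibert and Bubeck (2009), which avoids extra logarithms.

**Algorithm 2.3 (a block of level $j$).** *The input is a connected set of cells, called candidates, with a score $\hat\mu_C$ for each.*

1. *Let $\hat C$ be a candidate with the highest score. Discard the candidates with scores below $\hat\mu_{\hat C}-\eta_j$. The set $S$ of survivors is the connected component of $\hat C$ among those that remain.*
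2. *If $j=0$, exploit $\hat C$: play the actions in $A(\hat C)$ cyclically for $kn_0$ rounds.*
3. *If $j\ge1$, fix a spanning tree of $S$, whose edges are facets. Repeat the following two steps four times.*
   - *Probe for $kn_{j-1}$ rounds. Each action that lies in $A(F)$ for some tree edge $F$ is played $n_{j-1}$ times. If $|S|\ge2$ and $\varepsilon\ge\sigma^{2/3}$, each other action is played $\bar n_{j-1}$ times; call these plays remote probes. Any remaining rounds go to an action in $A(\hat C)$.*
   - *Estimate each tree edge from these readings. Sum the estimates along the tree to obtain new scores on $S$. Run a block of level $j-1$ with candidates $S$ and these scores.*

The length of a block is deterministic: $T_0=kn_0$ and $T_j=4(kn_{j-1}+T_{j-1})$. Hence $4^jkn_0\le T_j\le\frac73 4^jkn_0$, and
$$T_j=\Theta(r_j^2/\sigma^2).\tag{2.2}$$

**Algorithm 2.4.** *Run an infinite sequence of blocks of level $J$, called root blocks, in one of two modes.*

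- *Global mode, used if $\phi>\sigma^{4/5}$. Let $J=\lceil\log_2(1/\varepsilon)\rceil$. Each root block receives all cells as candidates, with scores $0$.*
- *Pair mode, used if $\phi\le\sigma^{4/5}$. Let $J=\lceil\log_2(\phi/\varepsilon)\rceil$. The first root block receives one arbitrary cell. For each later root block, the leader is the cell exploited most often in the previous root block. It gets score $0$. Score each of its neighbors by estimating the common facet. For this estimate use the leader's sensors of resolution at most $\phi$, and average the first $n^*=\lceil4^J/2\rceil n_0$ readings of each in the previous root block. The candidates are the leader and its highest-scoring neighbor.*

In pair mode the required sensors exist by the definition of $\phi$. The readings exist because at most two cells are exploited in the $4^J$ level-$0$ blocks of a root block. Each sensor used has $\nu_i\le\phi^2/\sigma$, so $\nu_i^2/n^*\le2r_J^2$.

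In both modes,
$$J\le1+5\log_2(\phi/\sigma).\tag{2.3}$$

**Theorem 2.5.** *Under (N1), Algorithm 2.4 has steady-state regret $O(\varepsilon^2+\sigma^2\log^2(\phi/\sigma))$.*

Fix a root block other than the first, and let $S^0$ be its set of candidates. We first measure regret against the best cell in $S^0$. Put
$$\delta_C(t)=\max_{C'\in S^0}\mu_{C'}(X(t))-\mu_C(X(t)).$$
For a block $I$ within this root block, possibly the root itself, let $S_I$ be its set of survivors. Let $G_I=\max\{\delta_C(t):C\in S_I,\ t\in I\}$.

**Lemma 2.6 (The Survivor Lemma).** *If $I$ has level $j$, then $\mathbb E[G_I]=O(\eta_j^2)$ and $\Pr[\,|S_I|\ge2\,]=O(\eta_j)$.*

**Lemma 2.7.** *In pair mode, $\mathbb E\min_{C\in S^0}\Delta_C(X(t))=O(\sigma^2)$ for every round $t$ of every sufficiently late root block.*

**Proof of Theorem 2.5.** By Lemma 2.6, each exploitation round has expected regret $O(\varepsilon^2)$ against $S^0$.

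Now consider the four probing phases of a block $I$ of level $j\ge1$. By Lemma 2.1(a), each play other than a remote probe has regret at most $G_I$ against $S^0$. There are $O(1+4^{-j}\varepsilon^2/\sigma^2)$ such plays. Remote probes occur only if $|S_I|\ge2$ and $\varepsilon^3\ge\sigma^2$. In that case there are $O(\varepsilon^3/\sigma^2)$ of them, and each costs $O(1)$.

By Lemma 2.6 and (2.2), the expected regret of these phases, divided by the length of $I$, is
$$O\Big(\frac{\sigma^2}{r_j^2}\Big)\Big[\Big(1+\frac{4^{-j}\varepsilon^2}{\sigma^2}\Big)\eta_j^2+\frac{\varepsilon^3}{\sigma^2}\,\eta_j\Big]=O\big((j+1)\sigma^2+(j+1)2^{-j}\varepsilon^2\big).$$
Blocks of the same level are disjoint. Summing over levels, the average regret against $S^0$ in the root block is $O(\varepsilon^2+(J+1)^2\sigma^2)$.

In global mode this is the true regret. In pair mode Lemma 2.7 adds $O(\sigma^2)$. Finitely many initial root blocks, and the two incomplete ones at the ends of a time window, do not affect the limit in Definition 1.1. The theorem follows from (2.3) and $\sigma\le\varepsilon$. □

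### 2.1 Proof of the Survivor Lemma

For a block $I$, let $s_I$ be the round just before the period from which its scores are computed. That period is the preceding probing phase or, for a root in pair mode, the preceding root block. For a root in global mode, $s_I$ is the round just before $I$. All these times are deterministic.

Define the *error* $Z_I$ as the least number with the following two properties.

1. For all $t\in I$ and all scored cells $C,C'$, the difference $\hat\mu_C-\hat\mu_{C'}$ is within $Z_I$ of $(\mu_C-\mu_{C'})(X(t))$. For a root in pair mode, the scored cells are the leader and all its neighbors.
2. For all cells $C,C'$, the quantity $(\mu_C-\mu_{C'})(X(t))$ varies by at most $Z_I$ over the rounds from $s_I$ to the end of $I$.

**Claim 2.8.** *There is a constant $c_0$, independent of $c_{\rm tol}$, such that every block $I$ of level $j$ satisfies*
$$\Pr[Z_I>zr_j\mid\mathcal F_{s_I}]\le c_0e^{-z^2/c_0}\qquad(z>0).$$

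*Proof.* For a root in global mode, $Z_I=O(1)$ and $r_J\ge1$, so the claim is immediate.

In all other cases $Z_I$ is at most a constant times the sum of two quantities. The first is the maximal displacement of $X$ from $X(s_I)$ over the next $2T_j$ rounds. By Lemma 2.2 and (2.2), it has a Gaussian tail at scale $r_j$.

The second is the largest average noise in a sensor coordinate that was used. Fix such a coordinate and a number $n$. Consider the total noise in its first $n$ readings during the period, or in all its readings if there are fewer. Whether a round contributes to this total is decided before its noise is drawn. By (N1) and the exponential supermartingale bound, the total is sub-Gaussian with variance proxy $n\nu_i^2$. Our sample sizes satisfy $\nu_i^2/n\le2r_j^2$. A union bound over the sensor coordinates that could be used completes the proof. □

Set $c_{\rm tol}=\sqrt{12c_0}$. Call a block of level $j$ *good* if $Z_I\le\eta_j/2$, and *bad* otherwise. The next claim is deterministic.

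**Claim 2.9.** *Suppose all proper ancestors of a level-$j$ block $I$ are good, and let $t\in I$.*

*(a) Every $C\in S_I$ has $\delta_C(t)\le\eta_j+Z_I$.*

*(b) If $I$ is also good, then $S_I$ contains $U=\{C\in S^0:\delta_C(t)\le\eta_j/2\}$.*

*Proof.* We use induction from the root. The candidates of $I$ contain $U$. This is trivial for the root. Otherwise it follows from (b) for the parent, since $\eta_j\le\eta_{j+1}$.

In particular, a cell with $\delta_C(t)=0$ is a candidate. Every survivor scores at most $\eta_j$ below that cell, which gives (a).

The same comparison shows that $\delta_{\hat C}(t)\le Z_I$. If $I$ is good, then $\hat C\in U$, and every $C\in U$ satisfies
$$\hat\mu_{\hat C}-\hat\mu_C\le\delta_C(t)+Z_I\le\eta_j.$$
So no cell of $U$ is discarded. The set $U$ is connected. In global mode this is Lemma 2.1(c), and in pair mode it holds because $S^0$ consists of two neighbors. Hence $U\subset S_I$. □

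We now prove Lemma 2.6. Let $I'$ be the highest bad block among $I$ and its ancestors, or $I'=I$ if there is none. For any block $H$ of level $h$ write $Y_H=\eta_h+2Z_H$. Since $S_I\subset S_{I'}$, Claim 2.9(a) gives $G_I\le Y_{I'}-Z_{I'}$.

Suppose that $G_I>0$ or $|S_I|\ge2$. Then at some round of $I$, two distinct cells have rewards within $G_I$ of each other. By the second property of the error,
$$X(s_{I'})\in K_2(Y_{I'}).$$
It therefore suffices to prove that
$$\mathbb E\big[Y_{I'}^p\,\mathbf 1\{X(s_{I'})\in K_2(Y_{I'})\}\big]=O(\eta_j^{p+1})\qquad\text{for }p=0,1.\tag{2.4}$$

If there is no bad block, then $I'=I$ and $Y_I\le2\eta_j$. Since $X(s_I)$ is uniform, Lemma 2.1(d) bounds the contribution of this case by $O(\eta_j^{p+1})$.

Next fix a block $H\supseteq I$ of level $h$. Split the event that $H$ is bad into the events $2^{l-1}\eta_h<Z_H\le2^l\eta_h$, for $l\ge0$. On the $l$-th event, $Y_H\le2^{l+2}\eta_h$. The position $X(s_H)$ is $\mathcal F_{s_H}$-measurable. So Claim 2.8 and Lemma 2.1(d) give
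$$\mathbb E\big[Y_H^p\,\mathbf 1\{H\text{ bad},\ X(s_H)\in K_2(Y_H)\}\big]\le\sum_{l\ge0}O\big((2^l\eta_h)^{p+1}\big)\,e^{-3\cdot4^l(h+1)}=O(8^{-h}\eta_h^{p+1}).$$
The sum of these bounds over $h\ge0$ is $O(\varepsilon^{p+1})$. This proves (2.4). □

### 2.2 Proof of Lemma 2.7: two candidates suffice

Number the root blocks by $e$. Let $C_e$ be the leader of block $e$, let $Z_e$ be the error of the block, and let $t_e$ be its first round. Put $\Gamma_e=\Delta_{C_e}(X(t_e))$.

By Lemma 2.1(b), some scored cell has gap at most $(1-\gamma)\Gamma_e$ at time $t_e$. The highest score among all scored cells belongs to a candidate. Hence every survivor has gap at most $(1-\gamma)\Gamma_e+\eta_J+Z_e$ at that time. The next leader is a survivor, so
$$\Gamma_{e+1}\le(1-\gamma)\Gamma_e+\eta_J+Z_e+Z_{e+1}.$$

By Claim 2.8, $Z_e$ has $L^{16}$ norm $O(r_J)$. In pair mode $r_J\le2\sigma^{4/5}$, so $\eta_J=O(\sigma^{3/4})$. Iterating the recursion shows that, for all large $e$, the variable $Y=\Gamma_e+2Z_e$ satisfies
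$$\mathbb E[Y^{16}]=O(\sigma^{12}).$$

Suppose that neither candidate is optimal in a round $t$ of block $e$. The leader has gap at most $\Gamma_e+Z_e$. By Lemma 2.1(b) it has a better neighbor, so its highest-scoring neighbor has gap at most $Y$. An optimal cell is a third cell with gap at most $Y$. Therefore
$$\min_{C\in S^0}\Delta_C(X(t))\le Y\,\mathbf 1\{X(t)\in K_3(Y)\}.$$
Take $y=\sigma^{2/3}$. By Lemma 2.1(d), the expectation of the right-hand side is at most
$$y\Pr[X(t)\in K_3(y)]+y^{-15}\,\mathbb E[Y^{16}]=O(\sigma^2).\qquad\square$$

## 3 The lower bound

**Theorem 3.1.** *Consider a dynamic decision problem with at least two cells. Under (N2), every algorithm has steady-state regret $\Omega(\varepsilon^2+\sigma^2\log^2(\phi/\sigma))$.*

We prove the two terms separately, using one construction. A path that stays on one side of a facet is paired with a twin that crosses the facet, in a direction that the best sensors cannot see. The comparison is a change of measure in the tradition of Lai and Robbins (1985). Here the Brownian motion itself produces the twin, with a likelihood that we can bound.

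Fix a facet $F=C\cap C'$. Let $g=\mu_C-\mu_{C'}$, and let $u$ be its gradient. Fix a set of sensors that does not determine $F$, and call these sensors *blind*. There is a vector $v$ with
$$\langle u,v\rangle=1,\qquad M_iv=0\ \text{ for every blind sensor }i.$$
Only finitely many choices arise, so we can take $|v|=O(1)$.

Let $B$ be the ball from Lemma 2.1(a), with center $x_0$ and radius $2\delta$. Choose a constant $r_*\in(0,1]$ such that $r_*(3/|u|+5|v|)\le\delta/2$, and such that $\Delta_a\ge r_*$ on $B$ for all $a\notin A(F)$. Set $\lambda_a=1$ for these actions. For $x\in B$, $r\le r_*$ and every action $a$,
$$g(x)\ge r\ \Rightarrow\ \Delta_a(x)\ge\lambda_ar,\qquad\quad g(x)\le-r\ \Rightarrow\ \Delta_a(x)\ge(1-\lambda_a)r.\tag{3.1}$$
Moreover, $\lambda_a=0$ if and only if $a\in A(C)$.

Fix a number $r$ and a positive integer $T$ with
$$0<r\le r_*,\qquad\sigma^2T\le2r^2/r_*^2.\tag{3.2}$$
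The set $\Sigma=\{x:|x-x_0|\le\delta,\ 2r\le g(x)\le3r\}$ has volume $\Omega(r)$.

**Definition 3.2.** A continuous path $\omega:[0,2T]\to\mathbb R^d$ is *calm* if $\omega(0)\in\Sigma$ and $|\omega(t)-\omega(0)|\le r/|u|$ for all $t$. Its *twin* is
$$\omega'(t)=\omega(t)-5rv\min\{t/T,1\}.$$

Both paths stay in $B$. We have $g(\omega(t))\in[r,4r]$ for all $t$, and $g(\omega'(t))\in[-4r,-r]$ for $t\ge T$.

A *window* consists of rounds $s+1,\dots,s+2T-1$, for some $s$. Its *$r$-regret* is the sum of $\Delta_{a_t}(X(t))$ over those of its rounds in which $r\le|g(X(t))|\le4r$. Fix the history up to round $s$. Let $R(\omega)$ be the expected $r$-regret of the window given this history and given $X(s+\cdot)=\omega$.

**Lemma 3.3 (The Twin Lemma).** *Let $c_1=1+5|v|/|u|+25|v|^2/2$, and assume (3.2). Suppose that for every history, and every calm path $\omega$ continuing it,*
$$R(\omega)+e^{-c_1r^2/(\sigma^2T)}R(\omega')\ge\beta.$$
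*Then the expected $r$-regret of the window is $\Omega(r\beta)$.*

*Proof.* With probability $\Omega(r)$, the point $x=X(s)$ lies in $\Sigma$. Condition on such a history. Let $\mathbb W$ be the law of an unreflected Brownian motion with volatility $\sigma$ started at $x$. On paths that stay in $B$, the law of $X(s+\cdot)$ coincides with $\mathbb W$.

Let $\mathcal G$ be the set of calm paths from $x$, and $\mathcal G'$ the set of their twins. These sets are disjoint. By Brownian scaling and (3.2), $\mathbb W(\mathcal G)=\Omega(1)$.

The translation formula of Cameron and Martin (1944), applied to the shift in Definition 3.2, reads
$$\int_{\mathcal G'}R\,d\mathbb W=\int_{\mathcal G}R(\omega')\exp\Big(\frac{5r\langle v,\omega(T)-x\rangle-25r^2|v|^2/2}{\sigma^2T}\Big)\,d\mathbb W(\omega).$$
On $\mathcal G$ the exponential is at least $e^{-c_1r^2/(\sigma^2T)}$. Hence $\int_{\mathcal G\cup\mathcal G'}R\,d\mathbb W\ge\beta\,\mathbb W(\mathcal G)$. □

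To verify the hypothesis we compare *transcripts*. A transcript lists the actions and readings in the window up to a stopping round. It includes the action of that round but not its readings. Let $P$ and $P'$ be its laws under $\omega$ and $\omega'$.

By the chain rule, $\mathrm{KL}(P\|P')$ is the expected sum of the divergences of the readings in the transcript. A blind sensor contributes $0$. By (N2), any other noisy sensor contributes $O(r^2/\nu_i^2)$ per reading. For every event $\mathcal E$ determined by the transcript, the inequality of Bretagnolle and Huber (1979) gives
$$P(\mathcal E)+P'(\mathcal E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|P')}.\tag{3.3}$$

### 3.1 The term $\varepsilon^2$

By the definition of $\varepsilon$, some facet $F$ is not determined by the sensors with $\rho_i(F)<\varepsilon$. Let these be the blind sensors. Take
$$r=r_*\varepsilon,\qquad T=\lceil\varepsilon^2/\sigma^2\rceil,\qquad n=\lceil\varepsilon^3/\sigma^2\rceil.$$
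Then (3.2) holds, and $n\ge\varepsilon T/2$. Stop the transcript at the $n$-th play of an action outside $A(F)$, or at the last round of the window, whichever comes first.

**Claim 3.4.** $\mathrm{KL}(P\|P')=O(1)$.

*Proof.* If $\varepsilon=\sigma$, the window has one round and the transcript has no readings. So assume $\varepsilon>\sigma$.

By (1.1), a local sensor that is not blind has $\nu_i\ge\varepsilon^2/\sigma$. It is read at most $2T$ times, and each reading contributes $O(\sigma^2/\varepsilon^2)$. The total is $O(1)$.

A remote sensor is read at most $n-1\le\varepsilon^3/\sigma^2$ times. If it is read at all, then $n\ge2$, so $\varepsilon>\sigma^{2/3}$. If it is also not blind, then (1.1) gives $\nu_i^2\ge\varepsilon^5/\sigma^2$. Each reading contributes $O(\sigma^2/\varepsilon^3)$, and the total is again $O(1)$. □

Let $\mathcal E$ be the event that the window has at least $n$ plays outside $A(F)$, or that
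$$\sum_{t=s+T}^{s+2T-1}\lambda_{a_t}\ge T/2.$$
The transcript determines $\mathcal E$. Under $\omega$, the $r$-regret on $\mathcal E$ is at least $\min\{r_*n,\,rT/2\}=rT/2$, by the choice of $r_*$ and (3.1). Under $\omega'$, the $r$-regret on $\mathcal E^c$ is at least $rT/2$, by (3.1).

By (3.3) and Claim 3.4, $R(\omega)+R(\omega')=\Omega(rT)$. Since $r^2\le\sigma^2T$, Lemma 3.3 applies with $\beta=\Omega(rT)$. Every window therefore has expected regret $\Omega(r^2T)$. Partitioning time into windows gives steady-state regret $\Omega(\varepsilon^2)$.

### 3.2 The logarithmic term

Let $Q=\phi/\sigma$ and $L=\log Q$. We may assume that $Q$ exceeds a large constant, since otherwise $\sigma^2L^2=O(\varepsilon^2)$.

By the definition of $\phi$, there are a cell $C$ and a facet $F$ of $C$ that is not determined by the sensors with $a(i)\in A(C)$ and $\rho_i(F)<\phi$. Let these be the blind sensors. Take any
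$$r\in[\sigma Q^{1/4},\ \sigma Q^{1/2}],\qquad T=\Big\lceil\frac{4c_1r^2}{\sigma^2L}\Big\rceil.$$
For large $Q$ we have $r\le\phi Q^{-1/2}\le r_*$, and
$$Q^{1/4}\le T\le\frac{8c_1r^2}{\sigma^2L}\le\frac{r^2}{\sigma^2},\qquad e^{-c_1r^2/(\sigma^2T)}\ge Q^{-1/4}\ge\frac1T.\tag{3.4}$$
In particular (3.2) holds.

Stop the transcript at the first play outside $A(C)$, or at the last round of the window. Every sensor that is read is owned by an action in $A(C)$. If it is not blind, then its resolution is at least $\phi>\sigma$, so $\nu_i\ge\phi^2/\sigma$. Therefore
$$\mathrm{KL}(P\|P')=O(Tr^2\sigma^2/\phi^4)=O(r^4/\phi^4)=O(1).$$

Let $\mathcal E$ be the event that the window contains a play outside $A(C)$. By (3.1), $R(\omega)\ge\Omega(r)\,P(\mathcal E)$ and $R(\omega')\ge rT\,P'(\mathcal E^c)$. The twin is unlikely, but by (3.4) the extra factor $T$ compensates for this:
$$R(\omega)+e^{-c_1r^2/(\sigma^2T)}R(\omega')\ge\Omega(r)\big(P(\mathcal E)+P'(\mathcal E^c)\big)=\Omega(r).$$

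By Lemma 3.3, each window has expected $r$-regret $\Omega(r^2)$. Over any sufficiently long period, the expected $r$-regret per round is thus $\Omega(r^2/T)=\Omega(\sigma^2L)$.

Apply this with $r=5^l\sigma Q^{1/4}$ for all integers $0\le l\le L/(4\log5)$. The intervals $[r,4r]$ are disjoint, so no round is counted twice. Adding these $\Omega(L)$ bounds gives $\Omega(\sigma^2L^2)$.

This proves Theorem 3.1. Together with Theorem 2.5, it proves Theorem 1.4. □

## 4 The classification and its applications

**Proof of Theorem 1.5.** The first row is immediate. For fixed noise levels and small $\sigma$, the resolutions at any facet fall into four groups, in increasing order:

- exact local sensors have resolution $\sigma$;
- exact remote sensors have resolution $\sigma^{2/3}$;
- noisy local sensors have resolution $\Theta(\sigma^{1/2})$;
- noisy remote sensors have resolution $\Theta(\sigma^{2/5})$.

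The spans obtained by adding these groups one at a time are the subspaces in rows three to six of the table.

In the second row $\varepsilon=\phi=\sigma$. In the third row $\varepsilon=\sigma$, and $\phi=\Omega(\sigma^{1/2})$ because the second row fails. In the last four rows $\varepsilon$ has order $\sigma^{2/3}$, $\sigma^{1/2}$, $\sigma^{2/5}$ and $1$, respectively, and $\varepsilon^2$ dominates the logarithmic term. Theorem 1.4 now gives the stated orders.

A problem with one action realizes the first row. For the others, take $K=[0,1]$ and three actions: *run*, with reward $x$; *idle*, with reward $\frac12$; and *inspect*, with reward $0$. The only facet is the point $\frac12$, where *run* and *idle* are optimal. Let every sensor report $x$.

| Sensors | Order of $R^*$ |
|---|---|
| Exact, on both *run* and *idle* | $\sigma^2$ |
| Exact, on *run* only | $\sigma^2\log^2\frac1\sigma$ |
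| Exact, on *inspect* only | $\sigma^{4/3}$ |
| Noisy, on *run* only | $\sigma$ |
| Noisy, on *inspect* only | $\sigma^{4/5}$ |
| None | $1$ |

□

**Proof of Corollary 1.6.** Reflected Brownian motion in $[0,1]^k$ has independent coordinates, each reflected in $[0,1]$. So it is the process of Slivkins and Upfal.

Each pair of arms $a,b$ has a facet $F$ with $A(F)=\{a,b\}$ and $u_F=e_a-e_b$. A set of sensors determines $F$ exactly when it includes the sensors of both $a$ and $b$. Thus $\phi=1$ and $\varepsilon^2=\min\{1,\max\{\sigma^2,\sigma\nu\}\}$, and Theorem 1.4 applies. Bernoulli rewards satisfy (N1) and (N2) with $\nu=1$. □

The algorithm uses only (N1). Its $O(\sigma)$ guarantee therefore holds for every family of reward distributions on $[0,1]$, even one that is not known to it.

We note three more consequences of Theorem 1.5. Each concerns a fixed problem with at least two cells.

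*Routing and other linear bandits.* Suppose the only feedback is a noisy reading of the reward, such as the end-to-end delay of the chosen path. The sensors of two neighboring cells determine their facet. So $R^*=\Theta(\sigma)$, whatever the network.

*Partial monitoring.* Take a finite partial monitoring game whose outcome distribution is a reflected Brownian motion in the simplex. Each action owns one categorical sensor. The fifth and sixth rows of the table become the usual conditions of local and global observability. Hence the classes with minimax regret $\sqrt T$, $T^{2/3}$ and $T$ have steady-state regret $\Theta(\sigma)$, $\Theta(\sigma^{4/5})$ and $\Theta(1)$, respectively.

*Exact audits.* Add to the Bernoulli bandit an action that has reward $-1$ and reveals the state exactly. Although this action is never optimal, it lowers the regret from $\Theta(\sigma)$ to $\Theta(\sigma^{4/3})$. In contrast, revealing a Bernoulli sample of every arm in every round, free of charge, leaves the regret at $\Theta(\sigma)$.

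## 5 Extensions

Section 2 uses only two properties of the state process. The first is that each $X(t)$ has a uniformly bounded density. The second is the conditional tail bound of Lemma 2.2, with any constants. So Theorem 2.5 holds for every $K$-valued process that has these two properties and is not influenced by the algorithm. The process need not be Markov or stationary. The constants then also depend on those in the two properties.

For diffusions with a gradient drift we obtain the lower bound as well.

**Proposition 5.1.** *Let $V$ be a smooth function on a neighborhood of $K$. Add the drift $\sigma^2\nabla V(X(t))$ to the reflected Brownian motion, and start the process from its stationary distribution. Then Theorems 1.4 and 1.5 still hold, with constants that also depend on $V$.*

*Proof.* The stationary density is proportional to $e^{2V}$, so it is bounded above and below.

Over a time $T\le\sigma^{-2}$, the Girsanov density with respect to the driftless process has bounded second moment. By the Cauchy–Schwarz inequality, Lemma 2.2 holds for such $T$ with other constants. For larger $T$ it holds because $K$ is bounded. This gives the upper bound.

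In the lower bound, the law of the process enters only through Lemma 3.3. On paths that stay in $B$, its density with respect to $\mathbb W$ is
$$\exp\Big(V(\omega(2T))-V(\omega(0))-\frac{\sigma^2}2\int_0^{2T}\big(\operatorname{tr}\nabla^2V+|\nabla V|^2\big)(\omega(t))\,dt\Big),$$
by the formulas of Girsanov and Itô. Condition (3.2) implies $\sigma^2T\le2$, so this density is $\Omega(1)$. Lemma 3.3 follows as before. □

A concave quadratic $V$ gives a reflected Ornstein–Uhlenbeck process. So mean reversion on the natural time scale $\sigma^{-2}$ does not change the class of a problem.

## References

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39(4), 2014.

O. Besbes, Y. Gur, and A. Zeevi. Optimal exploration-exploitation in a multi-armed-bandit problem with non-stationary rewards. arXiv:1405.3316, 2014.

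I. Bogunovic, J. Scarlett, and V. Cevher. Time-varying Gaussian process bandit optimization. In *AISTATS*, 2016.

J. Bretagnolle and C. Huber. Estimation des densités: risque minimax. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 47, 1979.

R. H. Cameron and W. T. Martin. Transformations of Wiener integrals under translations. *Annals of Mathematics*, 45, 1944.

Q. Chen, N. Golrezaei, and D. Bouneffouf. Non-stationary bandits with auto-regressive temporal dependency. In *NeurIPS*, 2023. arXiv:2210.16386.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Research of the National Bureau of Standards*, 49, 1952.

J. Kirschner, T. Lattimore, and A. Krause. Linear partial monitoring for sequential decision-making: algorithms, regret bounds and applications. arXiv:2302.03683, 2023.

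R. Krishnamurthy and A. Gopalan. On slowly-varying non-stationary bandits. arXiv:2110.12916, 2021.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6, 1985.

T. Lattimore and C. Szepesvári. Cleaning up the neighborhood: a full classification for adversarial partial monitoring. In *ALT*, 2019. arXiv:1805.09247.

M. Mandl and H. Kekkonen. Sharper regret bounds for time-varying Gaussian process bandits with constant exploration. arXiv:2608.18863, 2026.

C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of optimal queuing network control. *Mathematics of Operations Research*, 24(2), 1999.

A. Slivkins. Contextual bandits with similarity information. *JMLR*, 15, 2014. arXiv:0907.3986.

A. Slivkins and E. Upfal. Adapting to a changing environment: the Brownian restless bandits. In *COLT*, 2008. Corrected version, 2023.

J. Suk. Adaptive smooth non-stationary bandits. arXiv:2407.08654, 2024.

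H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Mathematical Journal*, 9, 1979.

P. Whittle. Restless bandits: activity allocation in a changing world. *Journal of Applied Probability*, 25A, 1988.

## A Cells and reflected Brownian motion

### A.1 Proof of Lemma 2.1

Parts (a) and (c) are standard in partial monitoring, and (b) is an error bound of the type due to Hoffman (1952). We give proofs for a general convex body.

A *tie hyperplane* is a set $\{\mu_a=\mu_b\}$, where $\mu_a$ and $\mu_b$ have different gradients. An interior point of $K$ that is on no tie hyperplane lies in the interior of a cell, and in no other cell. Such points are dense and cells are closed, so the cells cover $K$.

Distinct cells have different gradients, since otherwise one of them would never be optimal. Consequently $\mu_C>\mu_{C'}$ on the interior of $C$, for every other cell $C'$.

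**(a)** Let $g=\mu_C-\mu_{C'}$. For $a\in A(F)$, the affine function $\mu_C-\mu_a$ vanishes on $F$, and hence on the hyperplane $\{g=0\}$. So it equals $\lambda_ag$ for some $\lambda_a$. Evaluating it inside $C$ gives $\lambda_a\ge0$. Evaluating $\mu_{C'}-\mu_a=(\lambda_a-1)g$ inside $C'$ gives $\lambda_a\le1$.

Let $x_0$ be in the relative interior of $F$. By convexity, each of $C$ and $C'$ contains a half-ball centered at $x_0$, on opposite sides of the hyperplane. For $a\notin A(F)$, the restriction of $\Delta_a$ to $F$ is affine, nonnegative and not identically zero. So $\Delta_a(x_0)>0$. A small enough ball around $x_0$ has the required properties.

**(b)** We first show that some neighbor is strictly better than $C$ at $x$. Choose $z\in\operatorname{int}C$ outside all tie hyperplanes. Choose it also outside the affine hull of $\{x\}\cup H$, for every intersection $H$ of two distinct tie hyperplanes. These conditions exclude a set of measure zero.

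Let $y$ be the last point of $C$ on the segment from $z$ to $x$. Then $y\ne x$, so $y\in\operatorname{int}K$. The point $y$ lies on exactly one tie hyperplane, and the segment crosses it there. This hyperplane cuts a small ball around $y$ into two halves, one in $C$ and the other in a different cell $C'$. Thus $C'$ is a neighbor of $C$. The function $\mu_{C'}-\mu_C$ is negative at $z$ and zero at $y$, so it is positive at $x$.

For the quantitative statement, fix $z_C\in\operatorname{int}C$ and $\alpha>0$ such that $\mu_C(z_C)\ge\mu_{C'}(z_C)+\alpha$ for all other cells $C'$. Let $m>0$ be the largest value of $\mu_{C'}(x)-\mu_C(x)$ over neighbors $C'$. At the point
$$w=\frac{\alpha x+mz_C}{\alpha+m},$$
no neighbor is strictly better than $C$. By the first step, $w\in C$. Hence $\Delta_C(x)=O(|x-w|)=O(m)$.

**(c)** If $x$ is on no tie hyperplane, it has a unique optimal cell. By (b), every cell is joined to that one by a path of neighbors along which the gap decreases. This proves the claim for such $x$. For general $x$, the set in question equals $\{C:\Delta_C(x')\le y'\}$, where $y'$ is slightly larger than $y$ and $x'\in K$ is a nearby point on no tie hyperplane.

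**(d)** The set $K_2(y)$ is contained in finitely many slabs of width $O(y)$.

For $K_3(y)$, fix three distinct cells. If their gradients are not collinear, the states at which all three have gap at most $y$ lie in the intersection of two transversal slabs of width $O(y)$.

If the gradients are collinear, the three reward functions cannot agree at any point. If they did, one would be a convex combination of the other two, and its cell would have empty interior. By compactness, this triple contributes nothing for small $y$. For larger $y$ the bound is trivial. □

### A.2 Proof of Lemma 2.2

Let
$$f(t,y)=(1+t/T)^{-d/2}\exp\Big(\frac{|y|^2}{2\sigma^2(T+t)}\Big).$$
Direct differentiation gives $\partial_tf+\frac{\sigma^2}2\operatorname{tr}\nabla_y^2f=0$.

By convexity, an inward normal $\mathbf n$ at a boundary point $x$ satisfies $\langle\mathbf n,x-X(s)\rangle\le0$. So the reflection term in Itô's formula for $f(t,X(s+t)-X(s))$ is nonpositive. This process is therefore a nonnegative supermartingale that starts at $1$.

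On the event in the lemma, it exceeds $2^{-d/2}e^{z^2/4}$ by time $T$. The maximal inequality for nonnegative supermartingales gives the bound. □
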